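# Sharp Convergence Rates and Optimal Relaxation for RAMLA in Emission Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helou Neto and De Pierro [8] proved that RAMLA converges when the likelihood is strictly concave and the relaxation parameters are, among other conditions, square summable. We prove a quantitative theorem that needs neither assumption. Let the parameters respect the usual positivity bound, have infinite sum and be eventually small. After $K$ iterations, the distance to the set of maximizers is $O(\varepsilon_K)$ and the likelihood gap is $O(\varepsilon_K^2)$, where $\varepsilon_K$ is an explicit function of the parameters and the constants depend on the problem. Parameters of order $k^{-1/2}$ thus give a gap $O(1/K)$ on every problem. On one two-pixel problem, the bounds are attained for every nonincreasing sequence, and no sequence within the positivity bound improves on the order $1/K$. The customary harmonic rule gives a gap of exact order $1/\log^2K$ on every problem without a strictly complementary maximizer.

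## 1. Introduction

### 1.1. Statistical reconstruction

An emission scanner records Poisson counts whose means depend linearly on an unknown nonnegative image, which can be estimated by maximum likelihood [15]. Two features complicate the analysis of algorithms for this task. Strict concavity can fail, as it does whenever there are fewer nonempty bins than pixels. Also, maximizers often have zero pixels, near which multiplicative updates slow down.

### 1.2. Block-iterative algorithms

OS-EM [11] and its relaxed counterpart RAMLA (Row Action Maximum Likelihood Algorithm) [4] process one subset of the data at a time. Building on [2] and [4], Theorem 1 of [8] shows that RAMLA converges from a positive image if the likelihood is strictly concave and the parameters $\lambda_k$ satisfy a positivity bound together with

$$\sum\lambda_k=\infty,\qquad \sum\lambda_k^2<\infty,\qquad \sup_k\lambda_k/\lambda_{k+1}<\infty .$$

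The extensions to subset-dependent parameters [9] and to string averaging [7] retain strict concavity and square summability. These theorems give no rate.

Rates are known for related methods. The gap is $O(1/K)$ for EM [16] and $O(K^{-1/2})$ for ordered subsets mirror descent [3]. Stationarity bounds for shuffled mirror descent are in [14]. For unscaled incremental gradient methods, the order $K^{-2/3}$ is known for averaged iterates on smooth convex sums [13], and faster rates hold under strong convexity [6].

### 1.3. The effect of relaxation

For $k<K$ write

$$T_{k,K}=\sum_{q=k}^{K-1}\lambda_q,\qquad T_K=T_{0,K},\qquad \Lambda_{k,K}=\max_{k\le q<K}\lambda_q .$$

Our main result, Theorem 1, bounds the error of the last iterate in terms of

$$\varepsilon_K=\min_{0\le k<K}\left\{\Lambda_{k,K}+\frac1{1+T_{k,K}}\right\}.\tag{1}$$

It holds for nonsummable parameters that respect the positivity bound and eventually lie below a problem-dependent threshold. The classical mirror descent argument bounds the best likelihood gap by a multiple of $\varepsilon_K$. We obtain a multiple of $\varepsilon_K^2$, for the last iterate, without any rank or complementarity assumption.

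### 1.4. Organization of the paper

Sections 2 and 3 describe the problem and the algorithm. Section 4 proves lower bounds on a test problem and compares relaxation rules. Section 5 proves the matching upper bounds, and then refines them for square-summable and for constant parameters. Section 6 concludes.

## 2. The optimization problem

Let $A=(a_{ij})\in\mathbb R_+^{m\times n}$ have no zero column and let $b\in\mathbb R^m_+$. We assume that $I=\{i:b_i>0\}$ is nonempty and that the rows indexed by $I$ are nonzero. Terms with a factor $b_i=0$ are read as zero. The problem is

$$\max_{x\ge0}\;L(x):=\sum_{i=1}^m\{b_i\log(Ax)_i-(Ax)_i\}.\tag{2}$$

Its solution set $X^*$ is nonempty, compact and convex. We measure the error by

$$\Delta(x)=\max L-L(x),\qquad d(x)=\operatorname{dist}(x,X^*).$$

Norms are Euclidean unless indicated.

Since the logarithm is strictly concave, the values $y_i=(Az)_i>0$, $i\in I$, are the same for all $z\in X^*$. Hence so is $h=\nabla L(z)$. The optimality conditions are $h\le0$ and $\langle h,z\rangle=0$. Expanding $L(z)-L(x)+\langle h,x-z\rangle$ gives

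$$\Delta(x)=\sum_{i\in I}b_i\,\psi\!\left(\frac{(Ax)_i}{y_i}\right)-\langle h,x\rangle,\qquad \psi(t)=t-1-\log t.\tag{3}$$

Let

$$J=\{j:h_j=0\},\qquad S=\{j:z_j>0\text{ for some }z\in X^*\}.$$

Then $S\subset J$, and by convexity some maximizer has support $S$. We call the problem *nondegenerate* if $S=J$, that is, if a strictly complementary maximizer exists. Otherwise it is *degenerate*.

## 3. The algorithm

Partition the rows into subsets $\mathcal N_1,\dots,\mathcal N_N$, and let $L_l$ be the part of the sum (2) indexed by $\mathcal N_l$. RAMLA sets $x^{(k,0)}=x^{(k)}$, computes

$$x_j^{(k,l)}=x_j^{(k,l-1)}\left(1+\frac{\lambda_kN}{\sum_ia_{ij}}\,\partial_jL_l\big(x^{(k,l-1)}\big)\right),\qquad l=1,\dots,N,\tag{4}$$

and sets $x^{(k+1)}=x^{(k,N)}$. We call the parameters *admissible* if

$$0<\lambda_k<\min_{j,l}\frac{\sum_ia_{ij}}{N\sum_{i\in\mathcal N_l}a_{ij}}\qquad\text{for all }k,\tag{5}$$

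where a zero denominator gives $+\infty$. This is the positivity bound of [8]: it makes every factor in (4) positive.

We write $\Delta_k=\Delta(x^{(k)})$ and $d_k=d(x^{(k)})$, and similarly for other functions of the image. Except in Section 4.1 and Theorem 3, the order of the subsets may change arbitrarily from one iteration to the next.

## 4. Comparison of relaxation rules

### 4.1. The test problem

Consider

$$A=\begin{pmatrix}1&4\\1&0\\2&0\end{pmatrix},\quad b=\begin{pmatrix}1\\2\\1\end{pmatrix},\quad \mathcal N_1=\{1,2\},\quad\mathcal N_2=\{3\},\quad x^{(0)}=\left(\tfrac12,\tfrac12\right).\tag{6}$$

Here $L$ is strictly concave and its gradient vanishes at the maximizer $(1,0)$, so the problem is degenerate. Admissibility means $0<\lambda_k<1/2$.

**Proposition 1.** *In problem (6), let $p_k=x_2^{(k)}$. For every admissible sequence and every $K\ge1$ we have $d_K\ge p_K$ and $\Delta_K\ge2p_K^2$. Moreover:*

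*(a) $p_K\ge 1/(31\sqrt K)$;*

*(b) $p_K\ge\varepsilon_K/48$ if the sequence is nonincreasing.*

PROOF: Let $s_k=x_1^{(k)}-1>-1$. Substitution in (4) gives

$$s_{k+1}=(1-\lambda_k)^2s_k-\frac{\lambda_k^2}2-\frac{2\lambda_k(1-\lambda_k)p_k}{1+s_k+4p_k},$$

$$p_{k+1}=p_k\left(1-2\lambda_k+\frac{2\lambda_k}{1+s_k+4p_k}\right).$$

By induction $s_k<0$ and $p_k\le1/2$. In particular,

$$s_{k+1}\le(1-2\lambda_k)s_k-\lambda_k^2/2.\tag{7}$$

Clearly $d_K\ge p_K$. Since $\psi(t)\ge(t-1)^2/6$ on $(0,3]$, (3) gives

$$6\Delta_K\ge(s_K+4p_K)^2+3s_K^2\ge12p_K^2 .$$

Put $Y_k=1/p_k$. Convexity of $t\mapsto1/t$ gives $p_{k+1}\ge p_k/(1+2\lambda_k(s_k+4p_k))$, that is,

$$Y_{k+1}\le(1+2\lambda_ks_k)Y_k+8\lambda_k.\tag{8}$$

(a) Let $\sigma_k=\sum_{q=k}^{K-1}\lambda_q^2$. By (7), $2\lambda_qs_q\le s_q-s_{q+1}-\lambda_q^2/2$. Therefore

$$\prod_{q=k}^{K-1}(1+2\lambda_qs_q)\le \mathrm e^{1-\sigma_k/2}.$$

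Also,

$$\sum_{k<K}\lambda_k^2\mathrm e^{-\sigma_{k+1}}\le \mathrm e^{1/4}\sum_{k<K}(\sigma_k-\sigma_{k+1})\mathrm e^{-\sigma_k}\le \mathrm e^{1/4}.$$

Unrolling (8) and applying the Cauchy–Schwarz inequality, we get

$$Y_K\le \mathrm e\Big(2+8\sum_{k<K}\lambda_k\mathrm e^{-\sigma_{k+1}/2}\Big)\le \mathrm e\big(2+8\mathrm e^{1/8}\sqrt K\big)\le31\sqrt K .$$

(b) Induction in (7) gives $s_k\le-\lambda_k/4$. Then (8) gives $Y_{k+1}\le(1-\lambda_k^2/2)Y_k+8\lambda_k$, and a second induction gives $Y_{k+1}\le16/\lambda_k$.

Let $k<K$ be the first index with $\lambda_k\le1/(1+T_{k,K})$. It exists, because $K-1$ qualifies. With $T=T_{k,K}$ we have $\varepsilon_K\le2/(1+T)$.

If $k>0$, minimality gives $1/\lambda_{k-1}<3/2+T$, so $Y_k\le24+16T$. This bound also holds if $k=0$. By (8), $Y_K\le Y_k+8T\le24(1+T)$. □

Part (a) holds for every sequence and every $K$. It therefore covers parameters chosen adaptively or tuned to the stopping time.

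Deleting the second pixel from (6) gives a nondegenerate problem with $d_{k+1}=(1-\lambda_k)^2d_k+\lambda_k^2/2$. The Cauchy–Schwarz inequality yields $1/d_{k+1}\le1/d_k+2$. On that problem, every admissible sequence has $d_K\ge1/(2K+2)$ and, by (3), $\Delta_K\ge2d_K^2$.

### 4.2. Relaxation parameters

For a nonincreasing sequence, $\varepsilon_K\ge\lambda_{K-1}+1/(1+T_K)$. This lower bound has the right order for the usual rules.

- If $\lambda_k\equiv\lambda$, then $\varepsilon_K=\lambda+1/(1+\lambda K)$.
- If $\lambda_k=\lambda_0(k+1)^{-a}$ with $0<a<1$, the choice $k=\lfloor K/2\rfloor$ in (1) gives $\varepsilon_K\asymp K^{-\min\{a,1-a\}}$.
- If the sequence is nonincreasing, nonsummable and square summable, then

$$\varepsilon_K\asymp1/T_K.\tag{9}$$

To see (9), take the last $k$ with $T_k\le T_K/2$, where $T_0=0$. Then $T_{k,K}\ge T_K/2$ and $\lambda_kT_K/2\le\lambda_kT_{k+1}\le\sum_q\lambda_q^2$.

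In particular, the harmonic rule $\lambda_k=\lambda_0/(\gamma k+1)$ with $\gamma>0$, which is the form used in [8], has $\varepsilon_K\asymp1/\log K$.

## 5. Theoretical results

Throughout this section we assume that **(i)** $x^{(0)}>0$, **(ii)** the parameters are admissible, **(iii)** $\sum\lambda_k=\infty$, and **(iv)** $\lambda_k\le\bar\lambda$ for all large $k$. The threshold $\bar\lambda\in(0,1/(2N^2)]$ will be reduced finitely many times. Condition (iv) is automatic if $\lambda_k\to0$.

Unless stated otherwise, $\bar\lambda$, the positive constants $c,C$ and all implied constants depend only on $A$, $b$ and the partition. The index from which an estimate holds may depend on the run.

Multiply $x_j$ by $\sum_ia_{ij}/N$ and divide column $j$ by the same number. This preserves the algorithm and the likelihood, and changes distances by bounded factors. We may thus assume that $\sum_ia_{ij}=N$ for all $j$.

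Let $\bar b=\sum_ib_i$, let $\alpha$ be the smallest positive entry of $A$, and define the compact convex set

$$\Omega=\Big\{x:\ 0\le x_j\le3\bar b\ \text{ for all } j,\quad (Ax)_i\ge\frac{\alpha b_i}{8N^2}\ \text{ for } i\in I\Big\}.$$

The optimality conditions give $N\sum_jz_j=\bar b$ for $z\in X^*$, and $y_i\ge\alpha b_i/N$. Hence $X^*\subset\Omega$, and only nonnegativity constraints of $\Omega$ can be active on $X^*$.

**Proposition 2.** *For all large $k$, every $x^{(k,l)}$ lies in $\Omega$, and*

$$x_j^{(k+1)}=x_j^{(k)}\big(1+\lambda_k\partial_jL(x^{(k)})+O(\lambda_k^2)\big).\tag{10}$$

PROOF: Let $c_{lj}=\sum_{i\in\mathcal N_l}a_{ij}$, so that $c_{lj}\le N$ and $\max_lc_{lj}\ge1$. A subiteration replaces $x_j$ by

$$(1-\lambda_kc_{lj})x_j+\lambda_k\sum_{i\in\mathcal N_l}b_i\frac{a_{ij}x_j}{(Ax)_i}.$$

The fractions lie in $[0,1]$. For large $k$ it follows that

$$x_j^{(k+1)}\le(1-\lambda_k)x_j^{(k)}+\lambda_k\bar b,\qquad x_j^{(k,l)}\le x_j^{(k)}+\bar b.$$

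Now fix $i\in I$. Each subiteration retains at least the fraction $1-N\lambda_k$ of $(Ax)_i$. The one containing row $i$ also adds at least $\lambda_kb_i\sum_ja_{ij}^2x_j/(Ax)_i\ge\lambda_k\alpha b_i$. Since $(1-N\lambda_k)^N\ge1-N^2\lambda_k\ge1/2$,

$$(Ax^{(k+1)})_i\ge(1-N^2\lambda_k)(Ax^{(k)})_i+\tfrac12\lambda_k\alpha b_i,\qquad (Ax^{(k,l)})_i\ge\tfrac12(Ax^{(k)})_i .$$

By (iii), $\limsup x_j^{(k)}\le\bar b$ and $\liminf(Ax^{(k)})_i\ge\alpha b_i/(2N^2)$. This proves the first claim.

The gradients $\nabla L_l$ are bounded and Lipschitz on $\Omega$. Thus $x^{(k,l)}-x^{(k)}=O(\lambda_k)$, and multiplying the $N$ factors in (4) gives (10). □

We next use the Kullback–Leibler divergence, as is classical for EM [15] and mirror descent. For $x>0$, with $0\log0=0$, let

$$V_z(x)=\sum_j\Big(z_j\log\frac{z_j}{x_j}-z_j+x_j\Big),\qquad W(x)=\min_{z\in X^*}V_z(x).$$

Since $V_z(x)\ge\sum_j(\sqrt{x_j}-\sqrt{z_j})^2$, we have $d(x)^2\le CW(x)$ for positive $x\in\Omega$.

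**Proposition 3.** *If $\bar\lambda$ is small enough, then for all large $k$ and all $z\in X^*$,*

$$V_z(x^{(k+1)})\le V_z(x^{(k)})-\lambda_k\Delta_k+C\lambda_k^2,\tag{11}$$

*and the same inequality holds for $W$. Given $\delta>0$, a further reduction of $\bar\lambda$, depending on $\delta$, ensures that $W_k\le2\delta$ for all large $k$.*

PROOF: By (10), the increment of $V_z$ is $\lambda_k\langle\nabla L(x^{(k)}),x^{(k)}-z\rangle+O(\lambda_k^2)$. Concavity gives (11). Minimizing over $z$ gives the inequality for $W$.

There is $\delta'>0$ such that $\Delta(x)\le\delta'$ implies $W(x)\le\delta$ for positive $x\in\Omega$. Otherwise, points with $W>\delta$ would converge to some $z\in X^*$, although $V_z$ tends to zero along them.

Choose $\bar\lambda$ with $C\bar\lambda\le\delta'/2$ and $C\bar\lambda^2\le\delta$. If $W_k>\delta$, then $W_{k+1}\le W_k-\lambda_k\delta'/2$. If $W_k\le\delta$, then $W_{k+1}\le2\delta$. The claim follows from (iii). □

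To describe the error near $X^*$, let $B$ be the matrix with entries $\sqrt{b_i}\,a_{ij}/y_i$, $i\in I$, and let $\beta_1,\dots,\beta_n$ be its columns. Put

$$e(x)=B(x-z),\qquad \nu(x)=\sum_{j\notin J}x_j .$$

The residual $e(x)$ does not depend on the choice of $z\in X^*$. By (3), a nonnegative $x$ is a maximizer exactly when $e(x)=0$ and $\nu(x)=0$. On $\Omega$, (3) and Taylor's formula give

$$\Delta\asymp\|e\|^2+\nu,\qquad \partial_jL=h_j-\langle\beta_j,e\rangle+O(\|e\|^2).\tag{12}$$

The next statement is a sign-preserving form of Hoffman's error bound [10], proved by a standard polyhedral argument.

**Proposition 4.** *For $x\in\Omega$ and $z\in X^*$ there is a vector $v$, vanishing outside $J$, such that*

$$|v_j|\le|x_j-z_j|\ \text{ for all } j,\qquad\|Bv-e(x)\|\le C\nu(x),\qquad\|v\|_1\le C\|Bv\|.$$

*Furthermore, on $\Omega$,*

$$d\asymp\|e\|+\nu,\qquad d^2\le C\Delta.\tag{13}$$

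PROOF: Let $w$ equal $x-z$ on $J$ and zero elsewhere. Then $\|Bw-e(x)\|\le C\nu(x)$. Among the vectors $v$ with $Bv=Bw$ and each $v_j$ between $0$ and $w_j$, choose one of least $\ell^1$ norm.

Consider the closed cone of vectors $\xi$ such that each $\xi_j$ is a nonnegative multiple of $v_j$. It meets $\ker B$ only at zero, since otherwise subtracting a small multiple of such a $\xi$ would improve $v$. By compactness, $\|\xi\|_1\le C\|B\xi\|$ on this cone. There are finitely many sign patterns, so $C$ can be chosen independently of $x$ and $z$. Taking $\xi=v$ proves the first assertion.

The vector $z+w-v$ is nonnegative, vanishes outside $J$ and has zero residual. It is therefore a maximizer, and

$$d(x)\le\|v\|_1+\nu(x)\le C(\|e(x)\|+\nu(x)).$$

The reverse bound holds because $e$ and $\nu$ are affine and vanish on $X^*$. Now (12) gives $d^2\le C\Delta$. □

The following proposition shows that the errors caused by splitting the data do not accumulate, however different the pixel values are. It rests on the boundedness of successive projections onto finitely many hyperplanes, due to Aharoni, Duchet and Wajnryb [1]; see also [12]. We include a proof of the uniform version that we need.

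**Proposition 5.** *Suppose that $\omega_{qj}\ge0$, $\sum_j\omega_{qj}\|\beta_j\|^2\le1$ and $|p_{qj}|\le\rho$. If $f_0=0$ and*

$$f_{q+1}=f_q-\sum_j\omega_{qj}\big(\langle\beta_j,f_q\rangle-p_{qj}\big)\beta_j,$$

*then $\|f_q\|\le C\rho$ for all $q$, where $C$ depends only on $B$.*

PROOF: We may take $\rho=1$ and discard zero columns. Let $P_j^\pm$ be the orthogonal projection onto the hyperplane $\langle\beta_j,f\rangle=\pm1$. Each step is a convex combination of the identity and these affine maps, with weight $\omega_{qj}\|\beta_j\|^2(1\pm p_{qj})/2$ on $P_j^\pm$. Thus $f_q$ lies in the convex hull of the images of $0$ under finite compositions of the $P_j^\pm$. It suffices to bound those images.

For a set $U$ of indices let $E_U=\operatorname{span}\{\beta_j:j\in U\}$. A *word over $U$* is a composition of maps $P_j^\pm$ with $j\in U$. It is *complete* if every index of $U$ occurs. Words over $U$ are nonexpansive and preserve $E_U$, and their linear parts fix $E_U^\perp$ pointwise. We prove by induction on $|U|$ that there are $\kappa_U<1$ and $C_U$ such that:

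- every complete word is $\kappa_U$-Lipschitz on $E_U$;
- every word sends $0$ to a point of norm at most $C_U$.

The empty set is trivial. For nonempty $U$, a complete word begins with a *minimal* complete word. This consists of a complete word over some $U'=U\setminus\{j\}$, followed by $P_j^\pm$.

Write a unit vector of $E_U$ as $f'+f''$, with $f'\in E_{U'}$ and $f''\perp E_{U'}$. The linear part of the minimal word sends it to the projection of $g+f''$ onto $\beta_j^\perp$, for some $g\in E_{U'}$ with $\|g\|\le\kappa_{U'}\|f'\|$. The result could have norm one only if $f'=0$ and $f''\perp\beta_j$. This is impossible for a unit vector of $E_U$. The triples $(f',f'',g)$ satisfying these constraints form a compact set, so we obtain $\kappa_U<1$.

Minimal complete words and incomplete words send $0$ to points of norm at most

$$C'=\max_{j\in U}\big(C_{U\setminus\{j\}}+1/\|\beta_j\|\big).$$

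Every word is a succession of minimal complete words followed by an incomplete, possibly empty, word. Hence $C_U=C'/(1-\kappa_U)+C'$ works. □

We can now show that the likelihood gap is squared, up to the effects of the relaxation.

**Proposition 6.** *If $\bar\lambda$ is small enough, there is $k_0$ such that for all $K>k\ge k_0$,*

$$\Delta_K\le C\left(\Delta_k+\Lambda_{k,K}+\frac1{T_{k,K}}\right)^2.$$

PROOF: By Proposition 3, we can confine all iterates from some $k_0$ on to any prescribed neighbourhood of $X^*$. We choose this neighbourhood and $\bar\lambda$ so that three properties hold for $q\ge k_0$.

First, some $z\in X^*$, depending on $q$, satisfies $z\le2x^{(q)}$. This is possible because the open sets $\{x:x_j>z_j/2\text{ whenever }z_j>0\}$, $z\in X^*$, cover $X^*$.

Second, by (10) and because $h_j<0$ outside $J$,

$$\nu_{q+1}\le(1-c\lambda_q)\nu_q,\qquad\text{and hence}\qquad\sum_{q\ge k}\lambda_q\nu_q\le\nu_k/c.\tag{14}$$

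Third, the positive semidefinite matrix $M_q=\sum_{j\in J}x_j^{(q)}\beta_j\beta_j^{\mathsf T}$ satisfies $\lambda_q\operatorname{tr}M_q\le1$. In particular, $\mathrm{Id}-\lambda_qM_q$ is nonexpansive.

By (10) and (12),

$$e_{q+1}=(\mathrm{Id}-\lambda_qM_q)e_q+\lambda_q\sum_{j\in J}x_j^{(q)}p_{qj}\beta_j+r_q,\tag{15}$$

where $|p_{qj}|\le C(\lambda_q+\|e_q\|^2)$ and $\|r_q\|\le C\lambda_q\nu_q$. We regard (15) as a linear recursion whose coefficients are given by the run.

*The forced part.* Write $\Lambda=\Lambda_{k,K}$, $T=T_{k,K}$ and $E=\max_{k\le q\le K}\|e_q\|$. Define

$$u_k=e_k,\qquad u_{q+1}=(\mathrm{Id}-\lambda_qM_q)u_q.$$

The difference $e_q-u_q$ is the sum of the responses to the $p_{qj}$ and to the $r_q$. Proposition 5 bounds the first. Nonexpansiveness and (14) bound the second. Thus, for $k\le q\le K$,

$$\|e_q-u_q\|\le C_1(\Lambda+E^2+\nu_k).\tag{16}$$

The constant $C_1$ remains valid when the neighbourhood and $\bar\lambda$ are reduced, so we may also require $C_1E\le1/2$. Since $\|u_q\|\le\|e_k\|$, (16) gives

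$$E\le2\|e_k\|+2C_1(\Lambda+\nu_k).$$

By (12), the right side of (16) is then $O(\Lambda+\Delta_k)$.

Apply Proposition 4 to $x^{(q)}$ and a maximizer $z\le2x^{(q)}$. We obtain $v^{(q)}$, supported in $J$, with $|v_j^{(q)}|\le x_j^{(q)}$. Since $\nu_q\le\nu_k\le C\Delta_k$, there is $\eta=C(\Lambda+\Delta_k)$ such that

$$\|e_q-u_q\|\le\eta,\qquad\|Bv^{(q)}-u_q\|\le\eta\qquad(k\le q\le K).$$

*The homogeneous part.* Suppose that $\|u_K\|>2\eta$. Then $\|u_q\|>2\eta$ for $k\le q\le K$, because these norms are nonincreasing. Consequently,

$$\langle u_q,Bv^{(q)}\rangle\ge\tfrac12\|u_q\|^2,\qquad \|v^{(q)}\|_1\le C\|u_q\|.$$

The Cauchy–Schwarz inequality gives

$$\tfrac14\|u_q\|^4\le\|v^{(q)}\|_1\sum_{j\in J}|v_j^{(q)}|\langle\beta_j,u_q\rangle^2\le C\|u_q\|\,\langle u_q,M_qu_q\rangle.$$

Using $0\preceq\lambda_qM_q\preceq\mathrm{Id}$, we obtain

$$\|u_{q+1}\|^2\le\|u_q\|^2-\lambda_q\langle u_q,M_qu_q\rangle\le\|u_q\|^2\big(1-c\lambda_q\|u_q\|\big).$$

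Hence $1/\|u_{q+1}\|\ge1/\|u_q\|+c\lambda_q/2$ for $k\le q<K$, and so $\|u_K\|\le C/T$.

Whether or not $\|u_K\|>2\eta$, we conclude that $\|e_K\|\le3\eta+C/T$. Finally, (14) gives $\nu_K\le C\mathrm e^{-cT}\le C/T^2$, and (12) completes the proof. □

These propositions yield the main result.

**Theorem 1.** *For every problem (2) and every partition there are $\bar\lambda,C>0$ with the following property. Every RAMLA sequence satisfying **(i)–(iv)** obeys, for all sufficiently large $K$,*

$$\operatorname{dist}(x^{(K)},X^*)\le C\varepsilon_K,\qquad \max L-L(x^{(K)})\le C\varepsilon_K^2 .$$

*On problem (6), both orders are attained for every nonincreasing sequence satisfying these conditions.*

PROOF: Take $k_0$ as in Proposition 6. By Proposition 3, we may assume that (11) holds and that $W_k\le1$ for $k\ge k_0$. Let $K>k\ge k_0$, $T=T_{k,K}$ and $\Lambda=\Lambda_{k,K}$.

Consider the indices $q\ge k$ with $T_{k,q}\le T/2$, where $T_{k,k}=0$. They are all smaller than $K$, and their parameters sum to more than $T/2$. Summing (11) for $W$ over them shows that one of them satisfies

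$$\Delta_q\le2/T+C\Lambda.$$

For this index $T_{q,K}\ge T/2$. Proposition 6, applied from $q$ to $K$, gives $\Delta_K\le C(\Lambda+1/T)^2$. Since $\Delta$ is bounded on $\Omega$, we may replace $1/T$ by $1/(1+T)$ after enlarging $C$.

It remains to consider indices $k<k_0$ in (1). Once $K>k_0$ and $T_{k_0,K}\ge T_{k_0}$, the expression in (1) at $k_0$ is at most twice its value at any such $k$. Thus $\Delta_K\le C\varepsilon_K^2$, and (13) gives the bound on the distance. The last assertion is Proposition 1(b). □

**Corollary 1.** *Assume **(i)–(iii)**. If $\lambda_k\to0$, then $d_K\to0$ and $\Delta_K\to0$. In particular, RAMLA then converges whenever the maximizer is unique. If $\lambda_k=\lambda_0/\sqrt{k+1}$, then on every problem*

$$d_K=O(K^{-1/2}),\qquad\Delta_K=O(K^{-1}).$$

*No admissible sequence improves either order on problem (6).*

PROOF: For each fixed $k$, (iii) gives $\limsup_K\varepsilon_K\le\sup_{q\ge k}\lambda_q$. Hence $\varepsilon_K\to0$ when $\lambda_k\to0$. The remaining claims follow from Section 4.2 and Proposition 1(a). □

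For square-summable parameters, as assumed in [8], the speed depends on whether the problem is degenerate.

**Theorem 2.** *Assume **(i)–(iii)** and $\sum\lambda_k^2<\infty$. The following hold for large $k$, with constants that may depend on the run.*

*(a) The iterates converge to a maximizer $x^{(\infty)}$, and*

$$\|x^{(k)}-x^{(\infty)}\|\le C\Big(d_k+\sum_{q\ge k}\lambda_q^2\Big).$$

*(b) If the problem is degenerate, then $d_k\ge c/T_k$, $\Delta_k\ge c/T_k^2$ and $k\Delta_k\to\infty$. If the parameters are also nonincreasing, then $d_k\asymp1/T_k$ and $\Delta_k\asymp1/T_k^2$.*

*(c) If the problem is nondegenerate and $1/\lambda_{k+1}-1/\lambda_k\to0$, then $d_k=O(\lambda_k)$ and $\Delta_k=O(\lambda_k^2)$.*

PROOF: Apply (11) to a maximizer $z$ with support $S$. It shows that $\sum\lambda_k\Delta_k<\infty$ and that $V_z(x^{(k)})$ is bounded. Hence $x_j^{(k)}\ge c$ for $j\in S$. Also $d_k\to0$, by Corollary 1.

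(a) For $K>k$ let

$$\xi=x_S^{(K)}-x_S^{(k)},\qquad \zeta=\log x_S^{(K)}-\log x_S^{(k)},$$

with logarithms taken componentwise. Then $\|\zeta\|\le C\|\xi\|$ and $\langle\xi,\zeta\rangle\ge c\|\xi\|^2$.

Let $B_S$ consist of the columns of $B$ indexed by $S$, and let $Q$ be the orthogonal projection onto $\ker B_S$. Since $h$ vanishes on $S$, the restriction of $\nabla L(x)$ to $S$ lies in the range of $B_S^{\mathsf T}$. Thus (10) gives $\|Q\zeta\|\le C\sum_{q\ge k}\lambda_q^2$.

Coordinates outside $S$ are at most $d(x)$. Together with (13), this gives $B_S\xi=O(d_k+d_K)$, and so $\|\xi-Q\xi\|\le C(d_k+d_K)$. From $\langle\xi,\zeta\rangle=\langle\xi,Q\zeta\rangle+\langle\xi-Q\xi,\zeta\rangle$ we deduce

$$\|x^{(K)}-x^{(k)}\|\le C\Big(d_k+d_K+\sum_{q\ge k}\lambda_q^2\Big).$$

The sequence is Cauchy, and letting $K\to\infty$ proves (a).

For the other two parts, let $P$ be the orthogonal projection onto $E_S=\operatorname{span}\{\beta_j:j\in S\}$, and put

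$$\phi_k=\|Pe_k\|,\qquad R_k=\sum_{j\in J\setminus S}x_j^{(k)}.$$

Then $R_k\le Cd_k$ and $\|e_k\|\le\phi_k+C(R_k+\nu_k)$.

Apply $P$ to (15). The matrix $\sum_{j\in S}x_j^{(k)}\beta_j\beta_j^{\mathsf T}$ vanishes on $E_S^\perp$ and is uniformly positive definite on $E_S$. The remaining terms are $\lambda_k\,O(\lambda_k+\|e_k\|^2+R_k\|e_k\|+\nu_k)$. By (12) and (13),

$$\phi_{k+1}\le(1-c\lambda_k)\phi_k+C\lambda_k(\lambda_k+\Delta_k).\tag{17}$$

(b) Summing (17) gives $\sum\lambda_k\phi_k<\infty$. In the degenerate case $R_k>0$, and (10) and (12) give

$$R_{k+1}\ge R_k(1-C\lambda_kR_k-\delta_k),\qquad\delta_k=C\lambda_k(\lambda_k+\phi_k+\nu_k).$$

The $\delta_k$ are summable. For large $k$,

$$1/R_{k+1}\le(1+2\delta_k)/R_k+2C\lambda_k,$$

so $1/R_k=O(T_k)$. The lower bounds follow from $R_k\le Cd_k$ and (13).

The Cauchy–Schwarz inequality, applied to tails of the sequence, gives $T_k=o(\sqrt k)$. Hence $k\Delta_k\to\infty$. For nonincreasing parameters, (9) and Theorem 1 supply the matching upper bounds.

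(c) Here $R_k=0$ and $\lambda_k/\lambda_{k+1}=1+o(\lambda_k)$. By (14), $\nu_k/\lambda_k^2$ is eventually nonincreasing. Thus $\Delta_k\le C(\phi_k^2+\lambda_k^2)$. Since $\phi_k\to0$, (17) gives, with new constants,

$$\frac{\phi_{k+1}}{\lambda_{k+1}}\le(1-c\lambda_k)\frac{\phi_k}{\lambda_k}+C\lambda_k.$$

Therefore $\phi_k=O(\lambda_k)$, which proves both bounds. □

By (b), the admissible harmonic rule has $\Delta_k\asymp1/\log^2k$ on every degenerate problem. By (c), an admissible multiple of $\log(k+3)/(k+3)$ gives $\Delta_k=O(k^{-2}\log^2k)$ on every nondegenerate problem. The one-pixel example of Section 4.1 shows that the latter order is optimal up to the logarithmic factor.

For a small constant parameter $\lambda$, Theorem 1 gives $\limsup d_k\le C\lambda$ and $\limsup\Delta_k\le C\lambda^2$ on every problem. Under strict concavity we also obtain a Poisson analogue of the underrelaxation theorem for Kaczmarz's method [5].

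**Theorem 3.** *Let $L$ be strictly concave, with maximizer $x^*$, and fix the order of the subsets. For every sufficiently small $\lambda>0$ there is $z_\lambda$, with $\|z_\lambda-x^*\|\le C\lambda$, such that RAMLA with $\lambda_k\equiv\lambda$ satisfies $x^{(k)}\to z_\lambda$ from every positive starting image.*

PROOF: Write a full iteration as $x_j\mapsto x_j(1+\lambda G_{\lambda,j}(x))$. The map $(x,\lambda)\mapsto G_\lambda(x)$ is smooth near $\Omega\times\{0\}$, and $G_0=\nabla L$.

Strict concavity means that $B$ is injective, so $\nabla^2L$ is uniformly negative definite on $\Omega$. Thus there is $\mu>0$ such that, for small $\lambda$,

$$\langle G_\lambda(x)-G_\lambda(x'),x-x'\rangle\le-\mu\|x-x'\|^2\qquad(x,x'\in\Omega).$$

Brouwer's theorem, applied to the projection of $x+G_\lambda(x)$ onto $\Omega$, gives $z=z_\lambda\in\Omega$ with $\langle G_\lambda(z),x-z\rangle\le0$ for all $x\in\Omega$. Combining this with the optimality of $x^*$,

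$$\mu\|z-x^*\|^2\le\langle G_\lambda(x^*)-G_0(x^*),z-x^*\rangle\le C\lambda\|z-x^*\|.$$

For small $\lambda$, only nonnegativity constraints can therefore be active at $z$. Hence $G_{\lambda,j}(z)=0$ whenever $z_j>0$, and $\sum_jz_jG_{\lambda,j}(x)^2\le C\|x-z\|^2$ on $\Omega$.

Finally, use $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$. For large $k$,

$$V_z(x^{(k+1)})-V_z(x^{(k)})\le-\lambda(\mu-C\lambda)\|x^{(k)}-z\|^2 .$$

If $C\lambda<\mu$, the squared distances are summable, and so $x^{(k)}\to z$. □

## 6. Conclusion

The convergence theorem of [8] is a special case of Corollary 1. Theorem 1 removes strict concavity, square summability and the condition on consecutive parameters, and it supplies a rate that is sharp for every nonincreasing rule it covers. The key step is to split the residual into a homogeneous part, which decays, and a forced part, which is controlled by the projection theorem of [1].

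The best order of the likelihood gap that one rule can guarantee on every problem is $1/K$. It is attained by $\lambda_k=\lambda_0/\sqrt{k+1}$, which the hypotheses of [7], [8] and [9] exclude. No square-summable rule with infinite sum attains this order on any degenerate problem, although suitable ones are faster on nondegenerate problems.

These results are asymptotic. The constants and the threshold $\bar\lambda$ come partly from compactness arguments, and we claim no uniformity over system matrices or data. When the maximizer is not unique and $\sum\lambda_k^2=\infty$, our bounds concern the likelihood and the distance to $X^*$. They do not assert convergence to a single image.
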